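# What Quasi-Bayesian Clustering Predicts: Zador's Theorem at Positive Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gibbs quasi-posterior over $k$-means configurations yields a predictive law when equal mass is placed on each center. We determine this law when the number of centers is allowed to grow. For every dimension $d$ and every data density $p$ on a convex body, the limiting center density is proportional to $g(vp(x))$. Here $v$ is a scalar and $g$ depends only on $d$, with jumps of $g$ read as intervals. This extends the point density $p^{d/(d+2)}$ of optimal quantization to all temperatures. Under the order prior $q(k)\propto e^{-\eta k}$, the posterior itself selects a positive effective temperature. The limit is then $e^{-\eta}g(vp)$ for all admissible learning rates, and it is unaffected by any vanishing fraction of corruptions. If the order diverges, no learning rate, order prior or kernel gives consistency unless $p$ is constant where it is positive. However, removing an explicit prior component leaves a probability density whose limits are within $O(\eta\|p\|_2^2)$ of $p$ in $L^1$. This gives sublinear Wasserstein regret under drift and corruption. In dimension one we compute $g$ exactly.

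## 1 Introduction

Mahla, Chanda and Ramakrishnan (2026) turn the quasi-Bayesian clustering method of Li, Guedj and Loustau (2018) into a distributional predictor. Their learner draws centers from a Gibbs quasi-posterior, places a kernel of equal weight at each center, and averages. Their sublinear regime essentially needs the cap on the number of centers to equal the true number of components, and larger caps do worse in their experiments. Most laws have no true number of components. We therefore ask what this predictor converges to when the cap is removed.

Quantization theory suggests the density $p^{d/(d+2)}$ of optimal centers, because the total inverse temperature $B$ diverges. This guess is wrong. With $k$ centers the energy has order $Bk^{-2/d}$ and the order penalty is $\eta k$, so the posterior chooses $k\asymp B^{d/(d+2)}$. At that order the energy *per center* stays bounded, and the entropy of the locations never becomes negligible. The answer requires a quantization theorem at positive temperature.

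**Contributions.**

- We find the free energy and the limiting center density of the $k$-means Gibbs measure in every dimension and at every temperature. We assume neither smoothness of the density nor absence of phase transitions (Theorems 1 and 2).
- We identify the limit of the uncapped predictor and the leading constant in its number of centers (Theorem 3).
- We prove that, among all tunings with diverging order, the density of optimal centers is a closest possible limit to the truth in $L^1$ (Theorem 4).
- We show that a linear correction of the same posterior average has sublinear regret, with no mixture or quadratic-growth assumption and only a global corruption budget (Corollary 1).

## 2 Related Work

**Quasi-Bayesian clustering.** The Gibbs construction and the geometric order prior come from Li et al. (2018), who bound regret in clustering loss. The first-order score, the equal-weight predictor and the drift model come from Mahla et al. (2026). They point out that extra centers can lower the score while harming the predictive law. Neither paper identifies the limit at growing order.

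**Quantization.** The zero-temperature theory is due to Zador (1982) and Bucklew and Wise (1982); see Graf and Luschgy (2000). Dereich and Vormoor (2010) obtain variational point densities for optimal quantizers under Orlicz distortion. Schreiber and Yukich (2008) study the distortion of weakly dependent Gibbs inputs, whereas here the distortion is the energy. Deterministic annealing (Rose, 1998) applies a temperature to the assignments rather than to the centers.

**Gibbs point processes.** For uniform data, our fixed-order measure is the Voronoi liquid of Ruscher, Baschnagel and Farago (2015), who noted the scaling law of its free energy. Simulations indicate a first-order transition in $d=3$ (Hain, Klatt and Schröder-Turk, 2020), so our proofs must allow $g$ to jump. Large deviations in homogeneous settings are studied by Hirsch, Jahnel and Tóbiás (2020) and by Hirsch and Petráková (2025). Our truncation step is akin to the sprinkling argument of the former. The closest inhomogeneous results concern pair interactions (Hardin, Leblé, Saff and Serfaty, 2018; Jex, Lewin and Madsen, 2023). Our interaction is many-body, has unbounded range, and is weighted by an empirical measure. Corridor decompositions and the comparison of ensembles are classical tools (Ruelle, 1969).

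## 3 Problem Setup and Preliminaries

### 3.1 Stream and Memory

Let $\Omega\subset\mathbb R^d$ be compact and convex, with volume $1$ and diameter $D$. All observations and centers lie in $\Omega$. We identify densities with their measures, so $1$ is the uniform law. Put $\alpha=d/(d+2)$.

Given the past, $x_t$ has density $p_t^*$, which may itself depend on the past. The learner sees an arbitrary $\tilde x_t\in\Omega$. The budgets and the regret of predictions $\hat p_t$ are

$$\Lambda_T=\sum_{t\le T}\mathbf 1\{\tilde x_t\ne x_t\},\qquad A_T=\sum_{t=2}^TW_2^2(p_{t-1}^*,p_t^*),\qquad \mathrm{Reg}_T=\sum_{t\le T}W_1(\hat p_t,p_t^*).$$

At round $t$, observation $s<t$ has weight $w_{t,s}$. For *restart*, this is the indicator that $s$ and $t$ lie in the same block of length $H$. For a *sliding window* it is $\mathbf 1\{t-s\le H\}$, and for *discounting* it is $e^{-(t-1-s)/H}$. Set

$$n_t=\sum_sw_{t,s},\qquad \mu_t=\frac1{n_t}\sum_sw_{t,s}\delta_{\tilde x_s},\qquad B_t=n_t\lambda(n_t).$$

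When $n_t=0$ the learner uses the prior. We call the learning rate $\lambda$ *admissible* if $n\lambda(n)\to\infty$ and $\lambda(n)=o(n^{2/d})$. This includes $n^{-\beta}$ for $0\le\beta<1$.

### 3.2 Resolution of the Data

For finite measures $\mu,\nu$ on $\Omega$, define

$$\Delta_N(\mu,\nu)=\sup\Big\{\int h\,d(\mu-\nu):\ |h|\le1,\ \operatorname{Lip}(h)\le N^{1/d}\Big\}.$$

Our limit theorems concern deterministic sequences $(B,\mu)$, with the index suppressed, such that

$$N:=B^\alpha\to\infty,\qquad \Delta_N(\mu,p)\to0\tag{R}$$

for a probability density $p$. The next lemma connects (R) to the stream.

**Lemma 1 (Resolution under drift and corruption).** If $1\le N\le n_t$, then

$$\mathbb E\Delta_N(\mu_t,p_t^*)\le C\Big(\frac N{n_t}\Big)^{1/(d+2)}+\mathbb E\sum_s\frac{w_{t,s}}{n_t}\Big(\|p_s^*-p_t^*\|_1+2\cdot\mathbf 1\{\tilde x_s\ne x_s\}\Big).$$

In particular, (R) holds in probability for an i.i.d. stream with growing memory, an admissible learning rate and a vanishing fraction of corrupted weight.

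### 3.3 Classical Results Used Later

Write $R_\mu(\mathbf c)=\int\operatorname{dist}(x,\mathbf c)^2\mu(dx)$ and $V_k(p)=\min_{|\mathbf c|\le k}R_p(\mathbf c)$. The *Zador density* is $\zeta=p^\alpha/\int p^\alpha$. It equals $p$ exactly when $p$ is *flat*, meaning a.e. constant on $\{p>0\}$. We use Theorems 6.2 and 7.5 of Graf and Luschgy (2000):

- **(Z1)** $k^{2/d}V_k(p)\to Q(\int p^\alpha)^{1/\alpha}$, where $Q=\inf_kk^{2/d}V_k(\mathrm{Unif}[0,1]^d)>0$.
- **(Z2)** If $|\mathbf a_k|\le k$ and $R_p(\mathbf a_k)/V_k(p)\to1$, then $k^{-1}\sum_{a\in\mathbf a_k}\delta_a\to\zeta$ weakly.

We also use the Harris inequality: bounded increasing functions of a Poisson process are nonnegatively correlated (Last and Penrose, 2017, Theorem 20.4).

## 4 Quasi-Bayesian Predictors

### 4.1 Equal-Weight Predictor

Given an order prior $q$ and independent uniform locations, the quasi-posterior is

$$\hat\rho(k,d\mathbf c)\propto q(k)e^{-BR_\mu(\mathbf c)}\,d\mathbf c,\qquad \mathbf c\in\Omega^k,\ k\ge1.$$

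Let $\hat\rho_k$ be its version at fixed order $k$, with normalizer $Z_k(B)=\int_{\Omega^k}e^{-BR_\mu}$. Put

$$e_{\mathbf c}=\frac1k\sum_{j=1}^k\delta_{c_j},\qquad \bar p=\mathbb E_{\hat\rho}\,e_{\mathbf c}.$$

The predictor of Mahla et al. is $K*\bar p$, where the kernel $K$ is a probability measure common to all configurations.

### 4.2 Deflated Predictor

**Proposition 1 (The prior persists).** If $q(k)\propto e^{-\eta k}$ for all $k\ge1$, with $\eta>0$, then $\bar p\ge e^{-\eta}$ on $\Omega$ for every $B$ and $\mu$.

It follows that

$$\tilde p=\frac{\bar p-e^{-\eta}}{1-e^{-\eta}}$$

is always a probability density. We call it the *deflated predictor*.

## 5 Theoretical Guarantees

### 5.1 Limiting Density of the Centers

Let $\Pi_z$ denote a Poisson process on $\Omega$ with intensity $z$. Set $R_\mu(\emptyset)=\infty$ for $\mu\ne0$. Let $\omega_d$ be the volume of the unit ball, and put $G=\Gamma(1+2/d)\omega_d^{-2/d}$.

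**Theorem 1 (Equation of state).** For $v>0$, the limit

$$\varphi(v)=-\lim_{N\to\infty}\frac1N\log\mathbb E\exp\big(-vN^{1/\alpha}R_1(\Pi_N)\big)$$

exists and depends only on $v$ and $d$. With $\varphi(0)=0$, it is continuous, concave and nondecreasing. Define $g_\pm(0)=1$ and

$$g_\pm(v)=1-\varphi(v)+\alpha^{-1}v\,\varphi'(v\mp).$$

These agree outside a countable set, and we write $g$ for their common value. With constants depending only on $d$:

- **(a)** $1\le g_-\le g_+$, and $g_+(v')/v'^{\alpha}\le g_-(v)/v^\alpha$ for $0<v<v'$.
- **(b)** $0\le Gv-\varphi(v)\le C_0v^2$ and $|g_\pm(v)-1-\frac2dGv|\le Cv^2$.
- **(c)** $g_\pm(v)\sim\Big(\dfrac{2Qv}{d\alpha\log v}\Big)^\alpha$ as $v\to\infty$.
- **(d)** $g_+(v')\le C\max\{1,(v'/v)^\alpha\}\,g_-(v)$ for $v>0$ and $v'\ge0$.

**Theorem 2 (Zador's theorem at every temperature).** Assume (R), $k\to\infty$ and $k/N\to\kappa\in[0,\infty]$. Draw $\mathbf c$ from $\hat\rho_k$.

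1. If $\kappa=0$, then $e_{\mathbf c}\to\zeta$. If $\kappa=\infty$, then $e_{\mathbf c}\to1$. Both limits are in $W_1$, in probability.
2. If $0<\kappa<\infty$, there is $v>0$ with $\int g_-(vp)\le\kappa v^\alpha\le\int g_+(vp)$. For any such $v$,
$$\frac1N\log Z_k(B)\to v^{-\alpha}\Big(1-\int\varphi(vp)\Big)+\kappa\log(\kappa v^\alpha)-\kappa.\tag{1}$$
Moreover, the $W_1$-distance from $e_{\mathbf c}$ to the set of probability densities $f$ satisfying
$$g_-(vp)\le\kappa v^\alpha f\le g_+(vp)\quad\text{a.e.}\tag{2}$$
tends to zero in probability.

Condition (2) determines the single density $f\propto g(vp)$ unless $vp$ equals a jump point of $g$ on a set of positive volume. In particular, $f$ is unique if all positive level sets of $p$ are null.

**Theorem 3 (Uncapped predictor).** Assume (R), and let $q(k)\propto e^{-\eta k}$ for all $k\ge1$, with $\eta>0$ fixed. Let $\mathcal V$ be the set of minimizers over $v>0$ of

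$$J(v)=v^{-\alpha}\Big(e^\eta-1+\int\varphi(vp)\Big).$$

1. The set $\mathcal V$ is nonempty and compact. It is a singleton for all but countably many $\eta$. For each $v\in\mathcal V$ we have $g_-(vp)=g_+(vp)$ a.e., and
$$f_v(x)=e^{-\eta}g\big(vp(x)\big)$$
is a probability density.
2. In $\hat\rho$-probability,
$$\inf_{v\in\mathcal V}\Big\{\big|k/N-e^\eta v^{-\alpha}\big|+W_1(e_{\mathbf c},f_v)\Big\}\to0.$$
3. For $v\in\mathcal V$, $f_v=p$ only if $p=1$. As $\eta\to\infty$, $\sup_{v\in\mathcal V}\|f_v-\zeta\|_1\to0$.
4. If $p\in L^2$, then for every $v\in\mathcal V$,
$$\Big\|\frac{f_v-e^{-\eta}}{1-e^{-\eta}}-p\Big\|_1\le C_d\,\eta\,\|p\|_2^2.$$

The learning rate thus sets the number of centers but has no effect on their limiting law. The order penalty $\eta$ controls that law. As $\eta$ goes from $\infty$ to $0$, the deflated limit passes from $\zeta$ to $p$.

### 5.2 Linear and Sublinear Regimes

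Say that *the order diverges* if $\hat\rho(k\le k_0)\to0$ for every $k_0$.

**Theorem 4 (Barrier for all tunings).** Assume (R). Let $q$ and $K$ vary arbitrarily along the sequence, and suppose that the order diverges. Then every weak limit point of $\bar p$ is a density $f$ with

$$\|f-p\|_1\ge\|\zeta-p\|_1.$$

If $p$ is not flat, then $\liminf W_1(K*\bar p,p)>0$. The order does diverge for every fixed $q$ with infinite support, and for its truncations at caps tending to infinity.

The $L^1$ bound is sharp: by Theorem 2, it is attained by $q=\delta_k$ with $k\to\infty$ and $k=o(N)$. So a consistent tuning with diverging order exists if and only if $p$ is flat.

**Corollary 1 (Total regret).** Suppose that every $p_t^*$ lies in a fixed $L^1$-compact set $\mathcal P$ of densities. Use any of the three memory rules and an admissible learning rate, with

$$H\to\infty,\qquad H\le T,\qquad H^2\,\mathbb EA_T=o(T),\qquad \mathbb E\Lambda_T=o(T).$$

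1. If $\mathcal P$ contains no flat density, there is $c(\mathcal P)>0$ such that the equal-weight predictor has $\liminf\mathbb E\,\mathrm{Reg}_T/T\ge c(\mathcal P)$. This holds for every fixed $q$ with infinite support and all kernels.
2. If $\mathcal P$ is bounded in $L^2$, the deflated predictor has
$$\limsup\mathbb E\,\mathrm{Reg}_T/T\le C_dD\,\eta\sup_{p\in\mathcal P}\|p\|_2^2.$$
Its expected regret is $o(T)$ when $\eta=\eta_T\to0$ sufficiently slowly.

For $A_T\asymp T^a$ and $H\asymp T^h$, the memory condition is $0<h<(1-a)/2$, as in Mahla et al. The condition on $\mathcal P$ replaces their assumptions on quadratic growth, approximation error, order leakage and order switches. A global budget replaces their segment-local corruption bound.

## 6 Exact Solution in Dimension One

**Proposition 2.** Let $d=1$ and $v>0$. Let $y(v)\in\mathbb R$ be the unique number for which

$$\sigma_v(\ell)=\exp\big(-y(v)\ell-v\ell^3/12\big)$$

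is a probability density on $(0,\infty)$. Then

$$\varphi(v)=1-y(v),\qquad g(v)=\Big(\int_0^\infty\ell\,\sigma_v(\ell)\,d\ell\Big)^{-1}.$$

The function $g$ is continuous and strictly increasing. Hence for every $\eta>0$, the set $\mathcal V$ consists of the unique root of $\int g(vp)=e^\eta$.

As an illustration, the synthetic streams of Mahla et al. have support of length $1$ inside a center domain of length $9.5$, and use $\eta=0.1$. With the cap removed, Proposition 1 puts predictive mass at least $e^{-0.1}\cdot8.5/9.5>0.8$ outside the true support at every round. These laws are flat. For a stationary stream of this kind, $g(vp)-1$ is therefore proportional to $p$, and the deflated predictor is consistent for every fixed $\eta$.

## 7 Discussion and Conclusion

Each part of the quasi-Bayesian construction has a separate asymptotic role. The learning rate fixes the spatial resolution, and the order penalty fixes the effective temperature. The location prior keeps a share $e^{-\eta}$ of the prediction. The limiting center density never responds to $p$ more strongly than $p^\alpha$ does, which causes the barrier. At high temperature its excess over the prior is linear in $p$ to first order, which is why deflation works.

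**Limitations.** The results assume densities, a uniform location prior and exact posterior averages. Deflation multiplies Monte Carlo error by $(1-e^{-\eta})^{-1}$. Corollary 1 gives no rate in $T$ and claims no advantage over simpler density estimators. For $d\ge2$ we do not decide whether $g$ has jumps or whether exceptional values of $\eta$ occur.

# Appendix

## A Proofs of the Main Results

### A.1 Proof Organization and Auxiliary Estimates

We first compute the free energy of Poisson centers with an arbitrary intensity profile. Varying the profile then locates the centers. The fixed-order posterior follows by conditioning, and the geometric-prior posterior by mixing over the intensity.

By convexity, a ball of radius $r\le D$ centered in $\Omega$ meets $\Omega$ in volume at least $(r/D)^d$. Also $D\ge1$. Unmarked constants $C$ depend at most on $\Omega$.

**Lemma A.1 (Prior estimates).** Let $\mathbf c$ consist of $k$ independent uniform points.

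1. For every probability measure $\mu$, $\mathbb ER_\mu(\mathbf c)\le Ck^{-2/d}$. Hence $Z_k(B)\ge\exp(-CBk^{-2/d})$.
2. Let $\mathbf a\subset\Omega$ have between $1$ and $k$ points, and let $0<\epsilon<1$. With probability at least $e^{-C_\epsilon k}$,
$$\sqrt{R_\mu(\mathbf c)}\le\sqrt{R_\mu(\mathbf a)}+2\epsilon k^{-1/d}.$$

*Proof.* For part 1, integrate $\mathbb P(\operatorname{dist}(x,\mathbf c)>r)\le e^{-k(r/D)^d}$ and apply Jensen's inequality.

For part 2, put $r=\epsilon k^{-1/d}$ and take a maximal $r$-separated subset of $\mathbf a$, with $j\le k$ points. The open balls of radius $r/2$ about them are disjoint. Each has probability at least $\gamma/k$, where $\gamma=(\epsilon/2D)^d$. The first $j$ samples occupy all of them with probability at least $j!(\gamma/k)^j\ge\gamma^ke^{-k}$. On this event, $\operatorname{dist}(\cdot,\mathbf c)\le\operatorname{dist}(\cdot,\mathbf a)+2r$. ∎

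### A.2 Inhomogeneous Free Energy

For an intensity profile $z$ and a finite measure $\nu$, define

$$F_N(z,\nu)=-\frac1N\log\mathbb E\exp\big(-N^{1/\alpha}R_\nu(\Pi_{Nz})\big).$$

**Proposition A.2.** The limit $\varphi$ exists. It is continuous, concave and nondecreasing, with $0\le\varphi(v)\le Gv$. Put $F(z,b)=z\varphi(bz^{-1/\alpha})$. Suppose that $z_N\to z$ in $L^1$, with values in a fixed interval $[z_-,z_+]\subset(0,\infty)$, and that $\Delta_N(\nu_N,b)\to0$ for some $0\le b\in L^1$. Then

$$F_N(z_N,\nu_N)\to\int_\Omega F(z(x),b(x))\,dx.$$

*Proof.* **Step 1: truncation.** For $L\ge2$, let

$$\mathcal H^L(\mathbf c)=N\int\min\{N^{1/d}\operatorname{dist}(x,\mathbf c),L\}^2\,\nu(dx),\qquad F_N^L=-\frac1N\log\mathbb Ee^{-\mathcal H^L(\Pi_{Nz})}.$$

Put $r=LN^{-1/d}$, and take a maximal $r/2$-separated subset of $\Omega$. For large $N$ it has at most $N(4D/L)^d$ points. Let $E$ be the event that all the disjoint open balls of radius $r/4$ about these points are occupied. Then

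$$\mathbb P(E)\ge\big(1-e^{-z_-(L/4D)^d}\big)^{N(4D/L)^d}=:e^{-N\epsilon_L},$$

and $\epsilon_L\to0$ as $L\to\infty$. On $E$ the truncation has no effect. Both $\mathbf 1_E$ and $e^{-\mathcal H^L}$ are increasing, so the Harris inequality gives, uniformly in $\nu$,

$$F_N^L\le F_N\le F_N^L+\epsilon_L.\tag{A.1}$$

**Step 2: changing the data.** The truncated integrand is bounded by $L^2$ and is $L^2N^{1/d}$-Lipschitz. Thus, for any $0\le b'\in L^1$,

$$|F_N^L(z,\nu)-F_N^L(z,b')|\le L^2\big(\Delta_N(\nu,b)+\|b-b'\|_1\big).\tag{A.2}$$

**Step 3: changing the intensity.** Let $z,z'$ take values in $[z_-,z_+]$, and let $W$ be the likelihood ratio of $\Pi_{Nz'}$ to $\Pi_{Nz}$. For $s>1$,

$$\log\mathbb E_zW^s=N\int\big(z'^sz^{1-s}-z-s(z'-z)\big)\le C_sN\|z-z'\|_1,$$

where $C_s$ also depends on $z_\pm$. For $0\le Y\le1$, Hölder's inequality gives $\mathbb E_{z'}Y\le(\mathbb E_zY)^{1-1/s}(\mathbb E_zW^s)^{1/s}$. Take $Y=e^{-\mathcal H^L}$, use $F_N^L\le L^2\nu(\Omega)$, and then exchange $z$ and $z'$. This yields

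$$|F_N^L(z,\nu)-F_N^L(z',\nu)|\le L^2\nu(\Omega)/s+C_s\|z-z'\|_1.\tag{A.3}$$

**Step 4: step functions.** For constants $z,b$ and $M>2L$, let

$$F^{L,M}(z,b)=-M^{-d}\log\mathbb E\exp\Big(-b\int_{[L,M-L]^d}\min\{\operatorname{dist}(x,\Pi),L\}^2dx\Big),$$

where $\Pi$ is Poisson of intensity $z$ on $[0,M]^d$.

Let $z',b'$ be constant on the cells of a fixed grid. Tile space by cubes of side $MN^{-1/d}$. The cubes contained in $\Omega$ and in a single cell cover volume $1-o(1)$. Restrict the integral defining $\mathcal H^L$ to the points of these cubes at distance at least $r$ from their boundaries. This lowers $\mathcal H^L$ by at most $N\|b'\|_\infty L^2(2dL/M+o(1))$, and it makes the contributions of different cubes independent. Therefore

$$-o(1)\le F_N^L(z',b')-\int F^{L,M}(z',b')\le2d\|b'\|_\infty L^3/M+o(1).\tag{A.4}$$

**Step 5: limits.** For constants $z,b$, (A.1) and (A.4) place all limit points of $F_N(z,b)$ in

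$$\big[F^{L,M}(z,b),\ F^{L,M}(z,b)+2dbL^3/M+\epsilon_L\big].$$

These intervals can be made arbitrarily short, and their left endpoints do not involve $\Omega$. So the limit exists and is independent of $\Omega$. The identity $F_N(z,b)=zF_{Nz}(1,bz^{-1/\alpha})$ shows that it equals $F(z,b)$.

Concavity and monotonicity in $b$ pass to the limit. Jensen's inequality gives

$$F^{L,M}(1,v)\le v\int_0^\infty2te^{-\omega_dt^d}dt=Gv.$$

Hence $0\le\varphi(v)\le Gv$, and $\varphi$ is continuous.

In the general case, combine (A.1)–(A.4) and let $M\to\infty$:

$$\limsup\Big|F_N(z_N,\nu_N)-\int F(z',b')\Big|\le2\epsilon_L+L^2\|b-b'\|_1+\frac{L^2\|b\|_1}s+C_s\|z-z'\|_1.$$

Let the step functions $(z',b')$ tend to $(z,b)$ in $L^1$. The integrals converge because $F$ is continuous and $0\le F(z,b)\le Gbz_-^{-2/d}$. Finally let $s\to\infty$, and then $L\to\infty$. ∎

### A.3 Proof of Theorem 1

Define the pressure $P(u,b)=e^u-F(e^u,b)$. For a constant $b>0$,

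$$P(u,b)=\lim\frac1N\log\sum_{k\ge1}\frac{(Ne^u)^k}{k!}\int_{\Omega^k}e^{-bN^{1/\alpha}R_1}.\tag{A.5}$$

Thus $P$ is convex in $u$, as it also is for $b=0$. By the chain rule,

$$\partial_u^\pm P(u,b)=e^ug_\pm(be^{-u/\alpha}).\tag{A.6}$$

**Part (a).** Concavity of $\varphi$ gives $g_-\le g_+$. Adding centers cannot raise the loss, so $F$ is nonincreasing in $z$, and hence $g_-\ge1$. The last inequality is $\partial_u^+P(u',1)\le\partial_u^-P(u,1)$ for $u'=-\alpha\log v'<u=-\alpha\log v$.

**Part (b).** Take $\Omega=[0,1]^d$ and $N^{1/d}$ an integer, and rescale lengths by $N^{1/d}$. Extend the process to a unit Poisson process $\Pi$ on $\mathbb R^d$, which can only lower the energy. For a unit lattice cube $S$ and $j\ge0$, put

$$X_{j,S}=\int_S\Big[\min\{\operatorname{dist}(x,\Pi),j+1\}^2-\min\{\operatorname{dist}(x,\Pi),j\}^2\Big]dx\ge0.$$

Then $\sum_j\mathbb EX_{j,S}=G$ and $\mathbb EX_{j,S}^2\le(2j+1)^2e^{-\omega_dj^d}$.

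For each $j$, divide the $N$ cubes into congruence classes modulo $2j+3$. Within a class the variables $X_{j,S}$ are independent. Give each class the weight $\tau_j=[(j+1)(j+2)(2j+3)^d]^{-1}$, so that the weights sum to at most one. For $X\ge0$ and $t\ge0$ we have $\log\mathbb Ee^{-tX}\le-t\mathbb EX+t^2\mathbb EX^2/2$. Hölder's inequality with these weights gives

$$\frac1N\log\mathbb E\exp\Big(-v\sum_{j<m}\sum_SX_{j,S}\Big)\le-v\sum_{j<m}\mathbb EX_{j,S}+\frac{v^2}2\sum_{j\ge0}\frac{(2j+1)^2e^{-\omega_dj^d}}{\tau_j}.$$

The last series converges. Letting $m\to\infty$ proves $\varphi(v)\ge Gv-C_0v^2$. By concavity,

$$G-4C_0v\le\frac{\varphi(2v)-\varphi(v)}v\le\varphi'(v+)\le\varphi'(v-)\le G.$$

This proves (b). It also gives $g_+(v)\le1+Gv/\alpha$, which justifies taking one-sided derivatives of $P$ under the integral sign below.

**Part (c).** Again take the unit cube. For $t>0$ let

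$$\psi(t)=\min_{m>0}\big(tm+Qm^{-2/d}\big).$$

The minimizer is $m_t=(2Q/(dt))^\alpha=\psi'(t)$, and $\psi$ is a constant multiple of $t^{1-\alpha}$.

Using $R_1\ge Qk^{-2/d}$ in (A.5) gives $P(-t,1)\le1-\psi(t)$. For a lower bound, take $t$ large enough that $m_t\le1$, and keep only the term $k=\lfloor m_tN\rfloor$. Then $N^k/k!\ge1$, so Lemma A.1(2) and (Z1) give

$$P(-t,1)\ge-tm_t-C_\epsilon m_t-(\sqrt Q+2\epsilon)^2m_t^{-2/d}.$$

Since $\epsilon$ is arbitrary,

$$-P(-t,1)\sim\psi(t)\qquad(t\to\infty).\tag{A.7}$$

The left side is concave in $t$. Its one-sided derivatives lie between its difference quotients over $[t,(1+\delta)t]$ and $[(1-\delta)t,t]$. Letting $t\to\infty$ and then $\delta\to0$ shows that $\partial_u^\pm P(-t,1)\sim m_t$. Now put $t=\alpha\log v$ in (A.6).

**Part (d).** For $v'>v$, use (a). For $v'\le v$, note that $g_\pm$ are at least $1$ and locally bounded. By (c), both are within constant factors of the increasing function $((v+e)/\log(v+e))^\alpha$. ∎

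### A.4 Concentration for Poisson Centers

Assume (R). Let $\mathbb G_{N,z}$ be the law of $\Pi_{Nz}$ reweighted by $e^{-BR_\mu}$, and put

$$\Xi_N(z)=\sum_{k\ge1}\frac{N^k}{k!}\int_{\Omega^k}\prod_jz(c_j)\,e^{-BR_\mu(\mathbf c)}d\mathbf c.$$

For $z_N\to z$ as in Proposition A.2,

$$\frac1N\log\Xi_N(z_N)\to\int P(\log z,p).\tag{A.8}$$

Write $M_N=N^{-1}\sum_j\delta_{c_j}$. Let $\mathcal M(z)$ be the convex, weakly compact set of measures with a density $m$ satisfying

$$zg_-(pz^{-1/\alpha})\le m\le zg_+(pz^{-1/\alpha}).$$

**Lemma A.3.** For each $\epsilon>0$ there is $c>0$ such that, eventually,

$$\mathbb G_{N,z_N}\Big(\inf_{m\in\mathcal M(z)}\Delta_1(M_N,m)>\epsilon\Big)\le e^{-cN}.$$

*Proof.* For continuous $h$, the expectation of $\exp(tN\int h\,dM_N)$ is $\Xi_N(z_Ne^{th})/\Xi_N(z_N)$. By (A.8), its logarithm divided by $N$ tends to

$$\int\big[P(\log z+th,p)-P(\log z,p)\big].$$

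By (A.6), the right derivative at $t=0$ is $\chi(h)=\sup_{m\in\mathcal M(z)}\int hm$. For $\delta>0$, Chernoff's bound with small $t$ therefore makes the event $\int h\,dM_N>\chi(h)+\delta$ exponentially unlikely.

Apply this to a finite $\delta$-net, in the uniform norm, of the compact set $\{|h|\le1,\operatorname{Lip}(h)\le1\}$. Include $h=1$ in the net. Outside an exponentially unlikely event,

$$\sup_h\Big(\int h\,dM_N-\chi(h)\Big)\le\delta+\delta\big(2\chi(1)+\delta\big).$$

By the minimax theorem, the left side equals $\inf_m\Delta_1(M_N,m)$. ∎

For the remaining proofs, put $\Psi(u)=\int P(u,p(x))\,dx$. This function is convex and increasing, with $\Psi'_\pm(u)=e^u\int g_\pm(pe^{-u/\alpha})$.

### A.5 Proof of Theorem 2

**The case $0<\kappa<\infty$.** The slopes of $\Psi$ tend to $\infty$ as $u\to\infty$, by Theorem 1(a). They tend to $0$ as $u\to-\infty$, by (c) and dominated convergence. Hence $\Psi'_-(u)\le\kappa\le\Psi'_+(u)$ for some $u$. This is the stated condition on $v=e^{-u/\alpha}$.

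The right side of (1) is

$$\mathcal E=\Psi(u)-\kappa u+\kappa\log\kappa-\kappa.$$

Since

$$\mathbb G_{N,e^u}(|\mathbf c|=k)=\frac{(Ne^u)^k}{k!}\,\frac{Z_k(B)}{\Xi_N(e^u)}\le1,\tag{A.9}$$

Stirling's formula gives $\limsup N^{-1}\log Z_k(B)\le\mathcal E$.

For the lower bound, fix a small $\epsilon>0$. Choose differentiability points $u_-<u<u_+$ of $\Psi$ within $\epsilon$ of $u$. Then $P(\cdot,p(x))$ is differentiable at both points for a.e. $x$, and $\Psi'(u_-)\le\kappa\le\Psi'(u_+)$. Let $\tilde u(x)$ equal $u_+$ on one side of a hyperplane and $u_-$ on the other. Sliding the hyperplane, we can arrange that $\int\partial_uP(\tilde u,p)=\kappa$.

Now $\mathcal M(e^{\tilde u})$ is a single measure of mass $\kappa$. Lemma A.3 and (A.8) give

$$\sum_{|j/N-\kappa|\le\epsilon}\frac{(Ne^{u+\epsilon})^j}{j!}Z_j(B)\ge(1-o(1))\,\Xi_N(e^{\tilde u})\ge e^{N\Psi(u-\epsilon)-o(N)}.$$

Take the largest of these $O(N)$ terms and let $\epsilon\to0$ slowly. We obtain $j\sim\kappa N$ with $\liminf N^{-1}\log Z_j(B)\ge\mathcal E$.

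Apply this conclusion to $N'=(1-\delta)N$ and $B'=N'^{1/\alpha}$, for which (R) still holds. The resulting $j$ is eventually at most $k$. Monotonicity in the order and Jensen's inequality give

$$Z_k(B)\ge Z_j(B)\ge Z_j(B')^{B/B'}.$$

Hence $\liminf N^{-1}\log Z_k(B)\ge(1-\delta)^{1-1/\alpha}\mathcal E$. Letting $\delta\to0$ proves (1).

The probability in (A.9) is therefore $e^{-o(N)}$. Conditioning on this event produces $\hat\rho_k$, so Lemma A.3 shows that $(k/N)e_{\mathbf c}$ approaches $\mathcal M(e^u)$ in $\hat\rho_k$-probability. By compactness, it approaches the members of mass $\kappa$. This is (2).

**The case $\kappa=\infty$.** Here $Bk^{-2/d}=o(k)$. By Lemma A.1(1), the density of $\hat\rho_k$ with respect to the uniform product law is at most $e^{o(k)}$. By Sanov's theorem, the event $W_1(e_{\mathbf c},1)>\epsilon$ has exponentially small probability in $k$ under that law. The claim follows.

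**The case $\kappa=0$.** Here $Bk^{-2/d}/k\to\infty$ and $\Delta_k(\mu,p)\to0$. Let $\mathbf n$ be a maximal $2D(\delta k)^{-1/d}$-separated subset of $\Omega$, which has at most $\delta k$ points. For every $\mathbf a\supset\mathbf n$, the function $k^{2/d}\operatorname{dist}(\cdot,\mathbf a)^2$ is bounded by $C_\delta$ and is $C_\delta k^{1/d}$-Lipschitz. So we may let $\delta\to0$ slowly enough that

$$\sup_{\mathbf a\supset\mathbf n}|R_\mu(\mathbf a)-R_p(\mathbf a)|=o(k^{-2/d}).\tag{A.10}$$

Let $V$ be the limit in (Z1). The union of $\mathbf n$ and an optimal $(k-|\mathbf n|)$-point quantizer of $p$ has $R_\mu\le(V+o(1))k^{-2/d}$. Lemma A.1(2) then bounds $Z_k(B)$ from below and gives, for some $c_\epsilon>0$ and all large $k$,

$$\hat\rho_k\Big(R_\mu(\mathbf c)>(\sqrt V+3\epsilon)^2k^{-2/d}\Big)\le\exp\big(C_\epsilon k-c_\epsilon Bk^{-2/d}\big)\to0.$$

By (A.10), $R_p(\mathbf c\cup\mathbf n)\le(V+o(1))k^{-2/d}$ with probability tending to one. This set has $k+o(k)$ points, so (Z2) gives $e_{\mathbf c}\to\zeta$. ∎

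### A.6 Proof of Theorem 4

Let $A=\{p>\zeta\}$, which is a superlevel set of $p$. For a sufficiently large constant $C_p$, let $\mathcal S$ be the set of probability densities $f$ with

$$C_p^{-1}\min(1,p^\alpha)\le f\le C_p\max(1,p^\alpha),\qquad f(A)\le\zeta(A).$$

This set is convex. It is weakly compact, because weak convergence under an integrable majorant implies convergence on all Borel sets.

We claim that $\mathcal S$ contains $1$, $\zeta$, and every $f=\gamma/\int\gamma$ with $g_-(vp)\le\gamma\le g_+(vp)$ for some $v>0$. By Theorem 1(d),

$$C^{-1}\min(1,p^\alpha)\le\gamma/g_-(v)\le C\max(1,p^\alpha).$$

This gives the pointwise bounds uniformly in $v$, and they are immediate for $1$ and $\zeta$. For $x\in A$ and $y\notin A$ we have $p(x)>p(y)$. Theorem 1(a) then gives $f(x)\zeta(y)\le f(y)\zeta(x)$, which also holds for $f=1$ and $f=\zeta$. Integrating over $A\times A^c$ yields $f(A)\le\zeta(A)$ and proves the claim.

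Choose $k_0\to\infty$ slowly enough that $\hat\rho(k<k_0)\to0$. Every choice of orders $k\ge k_0$ has a subsequence along which $k/N$ converges in $[0,\infty]$. Theorem 2 therefore gives

$$\sup_{k\ge k_0}\mathbb E_{\hat\rho_k}W_1(e_{\mathbf c},\mathcal S)\to0.$$

By convexity, $W_1(\bar p,\mathcal S)\to0$. Every limit point $f$ thus lies in $\mathcal S$, and

$$\|f-p\|_1\ge2\big(p(A)-f(A)\big)\ge2\big(p(A)-\zeta(A)\big)=\|p-\zeta\|_1.$$

Suppose next that $K*\bar p\to p$ along a subsequence. The kernels are then tight, so a further subsequence gives $K_\infty*f=p$ with $f\in\mathcal S$. The lower bound in the definition of $\mathcal S$ gives $\operatorname{supp}f\supset\operatorname{supp}p$. Hence

$$\operatorname{supp}p+\operatorname{supp}K_\infty\subset\operatorname{supp}p.$$

A nonempty compact set contains no nonzero translate of itself. So $K_\infty=\delta_0$ and $f=p$, which forces $p=\zeta$.

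Finally, let $q$ be fixed with infinite support, and fix $k_0$. Since $R_\mu\to R_p$ uniformly over configurations, $Z_k(B)\le e^{-B(V_{k_0}(p)-o(1))}$ for $k\le k_0$. Here $V_{k_0}(p)>0$. By Lemma A.1(1), some fixed $k_1$ with $q(k_1)>0$ has $Z_{k_1}(B)\ge e^{-BV_{k_0}(p)/2}$. Thus $\hat\rho(k\le k_0)\to0$. The same comparison applies once a cap exceeds $k_1$. ∎

### A.7 Proofs for the Geometric Order Prior

*Proof of Proposition 1.* By exchangeability, $\bar p$ is the law of the last center. Its density is

$$\bar p(x)=\frac{\sum_{j\ge0}e^{-\eta(j+1)}\int_{\Omega^j}e^{-BR_\mu(\mathbf c\cup\{x\})}d\mathbf c}{\sum_{j\ge1}e^{-\eta j}Z_j(B)}.$$

Drop the term $j=0$ and use $R_\mu(\mathbf c\cup\{x\})\le R_\mu(\mathbf c)$. ∎

*Proof of Theorem 3.* Put $\theta=e^\eta-1$ and $z=e^u=v^{-\alpha}$. Then

$$J=\theta z+\int F(z,p)=e^\eta e^u-\Psi(u).$$

**Part 1.** The function $J$ is continuous and tends to infinity as $z\to\infty$. It also does so as $z\to0$, by (A.7), the scaling $F(z,b)=b^\alpha F(zb^{-\alpha},1)$ and monotone convergence. Hence $\mathcal V$ is nonempty and compact.

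The minimum of $J$ is concave in $\theta$, and every minimizing $z$ is a supergradient of it. So the minimizer is unique for all but countably many $\theta$.

At a minimizer, the one-sided first-order conditions read

$$\Psi'_+(u)\le e^\eta e^u\le\Psi'_-(u).$$

Convexity forces equality throughout. Therefore $g_-(vp)=g_+(vp)$ a.e. and $\int g(vp)=e^\eta$. In particular, $\mathcal M(z)=\{e^\eta zf_v\}$.

**Part 2.** The identity

$$\int_0^\infty e^{-\theta s}\,e^{-s}\frac{s^k}{k!}\,ds=e^{-\eta(k+1)}$$

shows that $\hat\rho$ is a mixture of the laws $\mathbb G_{N,z}$ over constants $z>0$. The mixing density is proportional to $\exp(-N[\theta z+F_N(z,\mu)])$.

The functions $F_N(\cdot,\mu)$ are nonnegative and nonincreasing, with a continuous limit. They therefore converge locally uniformly. For a small enough $z_0$, monotonicity eventually gives $F_N(z,\mu)>\min J+1$ for all $z\le z_0$. The factor $e^{-N\theta z}$ controls large $z$. By Laplace's method, the mixing law concentrates on shrinking neighborhoods of the minimizers.

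Every sequence $z_N$ chosen from these neighborhoods has a subsequence converging to a minimizer. Applying Lemma A.3 along such subsequences proves part 2.

**Part 3.** The claim in Section A.6 gives $f_v\in\mathcal S$. So $f_v=p$ implies that $p$ is flat. Since $f_v\ge e^{-\eta}$, it follows that $p=1$.

As $\eta\to\infty$, the inequality $e^\eta=\int g(vp)\le1+Gv/\alpha$ forces $v\to\infty$. By Theorem 1(c), $g(vp)/g_-(v)\to p^\alpha$ a.e. Theorem 1(d) supplies an integrable majorant, so the convergence holds in $L^1$. Normalizing gives $f_v\to\zeta$.

**Part 4.** Since $\|p\|_2\ge1$, we may assume $\eta\le1$. The deflated limit $\tilde f=(f_v-e^{-\eta})/(1-e^{-\eta})$ is the normalization of $g(vp)-1\ge0$. For any nonzero integrable $h\ge0$, we have $\|h/\!\int\! h-p\|_1\le2\|h-p\|_1$. Apply this to $h=(g(vp)-1)/(2Gv/d)$. Theorem 1(b) gives

$$\|\tilde f-p\|_1\le\min\{2,Cv\|p\|_2^2\}\le C'\|p\|_2^2\min(v,v_0),\qquad v_0=\frac G{2C_0\|p\|_2^2}.$$

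The function $s\mapsto s^{-\alpha}\int\varphi(sp)=\int F(s^{-\alpha},p)$ is nondecreasing. By Theorem 1(b), it is at least $Gs^{1-\alpha}/2$ for $s\le v_0$. Since $v$ minimizes $J$,

$$\frac G2\min(v,v_0)^{1-\alpha}\le J(v)\le J(\theta)\le(1+G)\theta^{1-\alpha}.$$

Thus $\min(v,v_0)\le C\theta\le2C\eta$. All constants here depend only on $d$. ∎

### A.8 Proofs of the Regret Results

*Proof of Lemma 1.* Replacing $\tilde x_s$ by $x_s$ and $p_t^*$ by $p_s^*$ costs at most the displayed sum. It remains to bound the test integrals of $\xi=n_t^{-1}\sum_sw_{t,s}(\delta_{x_s}-p_s^*)$.

For $\epsilon\le1$, cover $\Omega$ by $m\le CN\epsilon^{-d}$ grid cells $S$ of side $\epsilon N^{-1/d}$. Orthogonality of martingale differences gives

$$\sum_S\mathbb E\,\xi(S)^2\le n_t^{-2}\sum_sw_{t,s}^2\le1/n_t.$$

Each test function varies by at most $\sqrt d\,\epsilon$ on a cell. The expected supremum is therefore at most $2\sqrt d\,\epsilon+\sqrt{m/n_t}$. Take $\epsilon=(N/n_t)^{1/(d+2)}$. ∎

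*Proof of Corollary 1.* Put $N_t=B_t^\alpha$, and let $\tau$ be an independent uniform round in $\{1,\dots,T\}$. We first show that

$$N_\tau\to\infty\quad\text{and}\quad\Delta_{N_\tau}(\mu_\tau,p_\tau^*)\to0\quad\text{in probability}.\tag{A.11}$$

For small $\epsilon$, the rounds with $n_t<\epsilon H$ form a fraction $O(\epsilon)+o(1)$ under each memory rule. On the other rounds, admissibility gives $N_t\to\infty$ and $N_t/n_t\to0$ uniformly. Since $\sum_tw_{t,s}\le H+1$, their corruption terms in Lemma 1 sum to at most $4\mathbb E\Lambda_T/\epsilon=o(T)$.

For $j\le t$, consider the fraction $n_t^{-1}\sum_{s<j}w_{t,s}$. It is at most $\mathbf 1\{t-j<H\}$ for restart and sliding windows, and at most $e^{-(t-j)/H}$ for discounting. The triangle and Cauchy–Schwarz inequalities give

$$\sum_{t:\,n_t>0}\sum_s\frac{w_{t,s}}{n_t}W_1(p_s^*,p_t^*)\le(H+1)\sum_{j=2}^TW_1(p_{j-1}^*,p_j^*)\le(H+1)\sqrt{TA_T}.$$

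This has expectation $o(T)$. By compactness of $\mathcal P$, for each $\delta>0$ there is $C_\delta$ such that $\|p-p'\|_1\le\delta+C_\delta W_1(p,p')$ on $\mathcal P$. The drift terms in Lemma 1 therefore also sum to $o(T)$. This proves (A.11).

We use the following compactness fact twice. If $p'\in\mathcal P$ varies along a sequence with $N\to\infty$ and $\Delta_N(\mu,p')\to0$, then along a subsequence $p'\to p\in\mathcal P$ in $L^1$, and (R) holds for $p$.

**Part 1.** There is $c>0$, depending only on $\mathcal P$, such that the conditions

$$p'\in\mathcal P,\qquad N\ge1/c,\qquad\Delta_N(\mu,p')\le c,\qquad\hat\rho(k\le1/c)\le c$$

imply $W_1(K*\bar p,p')\ge c$ for all $q$ and $K$. Otherwise, counterexamples with $c\to0$ would contradict Theorem 4. For fixed $q$ with infinite support, the last assertion of Theorem 4 and compactness show that the fourth condition holds once $N$ is large and $\Delta_N(\mu,p')$ is small. By (A.11), all four conditions hold at round $\tau$ with probability tending to one.

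**Part 2.** Under (R), Theorem 3(2) shows that $\bar p$ approaches the convex hull of $\{f_v:v\in\mathcal V\}$ in $W_1$. Deflation is affine and multiplies $W_1$-distances by $(1-e^{-\eta})^{-1}$. Theorem 3(4) therefore gives

$$\limsup W_1(\tilde p,p)\le C_dD\eta\|p\|_2^2.$$

By compactness, for each $\epsilon>0$,

$$W_1(\tilde p,p')\le C_dD\eta\sup_{p\in\mathcal P}\|p\|_2^2+\epsilon$$

whenever $p'\in\mathcal P$, $N$ is large and $\Delta_N(\mu,p')$ is small. Now use (A.11) and $W_1\le D$. A diagonal choice of $\eta_T$ gives the last assertion. ∎

### A.9 Proof of Proposition 2

We use the Laplace-transform method for nearest-neighbor gases (Takahashi, 1942). Rescale $\Omega$ to $[0,N]$. A gap of length $\ell$ between centers has energy $v\ell^3/12$, and an end gap has energy $v\ell^3/3$.

Let $Y(N)$ be the sum over $k\ge1$ of the integrals of $e^{-\text{energy}}$ over ordered $k$-point configurations. By (A.5), $N^{-1}\log Y(N)\to1-\varphi(v)$. Integrating over the gaps gives

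$$\int_0^\infty e^{-yN}Y(N)\,dN=\Big(\int_0^\infty e^{-y\ell-v\ell^3/3}d\ell\Big)^2\sum_{j\ge0}\Big(\int_0^\infty e^{-y\ell-v\ell^3/12}d\ell\Big)^j.$$

The right side is finite exactly when $y>y(v)$. Hence $1-\varphi(v)=y(v)$.

The implicit function theorem shows that $y$ is smooth on $(0,\infty)$ and that $\varphi'(v)=\int\ell^3\sigma_v\big/\big(12\int\ell\sigma_v\big)$. Integration by parts gives $\int\ell\,(y+v\ell^2/4)\,\sigma_v=1$. Therefore

$$g(v)=y+3v\varphi'(v)=\Big(\int\ell\,\sigma_v\Big)^{-1}.$$

For $v'>v$,

$$\log\frac{\sigma_{v'}(\ell)}{\sigma_v(\ell)}=\ell\Big(y(v)-y(v')-\frac{(v'-v)\ell^2}{12}\Big).$$

Both densities integrate to one, so this expression changes sign. It does so exactly once, from positive to negative. Thus $\sigma_{v'}$ has strictly smaller mean than $\sigma_v$, and $g$ is strictly increasing. Continuity at $0$ follows from Theorem 1(b). The equation $\int g(vp)=e^\eta$ then has at most one root, and by Theorem 3(1) every element of $\mathcal V$ is a root. ∎
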